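# Why Does a Low-Degree Bias Recover World Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation trained on many tasks can recover the latent variables behind its inputs. Zhang, Chen and Chen (2025) proved this for Boolean latents when both the learner and the task distribution prefer low degree. We give a shorter proof of their theorem, based on one observation: over a fixed representation, each task head solves only one task. The resulting inequality holds for every representation, so the proof needs no preliminary reduction to invertible transforms and no analysis of how such transforms change degrees. With small additions, the same reasoning covers real-valued tasks and shows that explicit sampling of degree-1 tasks can be dropped in latent dimension at least four.

## 1. Introduction

A *world model* represents the hidden variables that produce an agent's observations (Ha & Schmidhuber, 2018). Why should training find one? Fitting the data is not enough, since an invertible re-encoding of the hidden variables fits equally well (Hyvärinen & Pajunen, 1999).

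Zhang, Chen and Chen (2025), henceforth ZCC, gave an answer for Boolean variables. Their main result (Theorem 4.8) concerns a learner that minimizes Fourier–Walsh degree while solving many random tasks. If the task distribution favors low degree in the true latents, the learner recovers these latents up to order and sign.

Their proof is the only one we know of. It discards the cost of the representation using a degree-reduction lemma, restricts attention to bijections of the latent cube, and shows that these permute the task space. A degree-composition lemma then compares the functions that enter and leave each degree class.

The **goal** of this work is to obtain the full theorem from one direct count. Our **main contributions** are:

1. In Sections 2 and 3, we recall the setting of ZCC in latent coordinates.
2. In Section 4.1, we derive their theorem by *counting heads*. Besides this count, the proof uses only the law of large numbers and an elementary fact about affine functions on the cube, which we prove. The complete argument is in Sections B.1 and B.2.
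3. In Section 4.2, we give two by-products: recovery from finitely many real-valued tasks, and recovery without explicitly sampled degree-1 tasks, which ZCC conjectured. Neither is needed for the main proof.

Section A discusses related work and credits the ideas we use.

## 2. Formulation of Learning World Models

The definitions in this section and the next are due to ZCC.

**Definition 2.1 (Data generation process).** Latent variables $z$ are drawn from a distribution with full support on $\mathcal Z=\{\pm1\}^d$. The learner observes $x=\psi(z)$, where $\psi$ is a bijection from $\mathcal Z$ onto a set $\mathcal X\subseteq\{\pm1\}^m$.

A *representation* is any map $\Phi:\mathcal X\to\mathcal Z$. It *induces* the map $T=\Phi\circ\psi:\mathcal Z\to\mathcal Z$, which need not be invertible.

**Definition 2.2 (Learning world models).** A representation *learns the world model up to negations and permutations* if it induces a *signed permutation*. This means that $T(z)=(\varepsilon_1z_{i_1},\dots,\varepsilon_dz_{i_d})$ for fixed signs $\varepsilon_j\in\{\pm1\}$ and a permutation $i_1,\dots,i_d$ of $1,\dots,d$.

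**Definition 2.3 (Task and realization).** A *task* is a function $h:\mathcal X\to\mathbb R$. A representation $\Phi$ and a *head* $g:\mathcal Z\to\mathbb R$ *realize* $h$ if $g\circ\Phi=h$.

We identify $h$ with its latent form $f=h\circ\psi$. The realization condition then reads $g\circ T=f$, and we say that $g$ *solves* $f$.

## 3. Complexity Measures

Each $f:\{\pm1\}^d\to\mathbb R$ has a unique expansion $f=\sum_S\hat f(S)\chi_S$ in the parity functions $\chi_S(z)=\prod_{i\in S}z_i$ (O'Donnell, 2014).

**Definition 3.1 (Degree).** The degree $\deg(f)$ is the largest $|S|$ with $\hat f(S)\neq0$, and $\deg(0)=0$. For a function with several outputs, the degrees of the outputs are added.

**Definition 3.2 (Realization degree).** A representation $\Phi$ with heads $g=(g_1,\dots,g_n)$ has realization degree
$$\widehat{\deg}(g\circ\Phi)=\deg(\Phi)+\sum_{i=1}^n\deg(g_i).$$

If $\mathcal X$ is not the whole cube, $\deg(\Phi)$ is measured on an extension to $\{\pm1\}^m$. The choice of extension does not affect our proofs, since $0\le\deg(\Phi)\le dm$ for every choice.

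**Finite precision.** To give uniform sampling a meaning, ZCC treat the class from which tasks and heads are taken as the finite set of machine-representable functions (see the start of their Appendix E). We keep this convention. Let $\mathcal F$ be *any* finite set of real functions on $\mathcal Z$ that contains the coordinate functions $z_1,\dots,z_d$. ZCC also use the presence of these functions, in the equality case of their Lemma E.10.

**Definition 3.3 ($k$-degree tasks).** The $k$-degree tasks are the elements of $\mathcal F_k=\{f\in\mathcal F:\deg(f)\le k\}$.

## 4. Theoretical Analysis

We state the main theorem and explain its mechanism in Section 4.1, and then vary the task distribution in Section 4.2. The proofs are in Section B.

### 4.1 Conditions for Learning World Models

Let $p_1,\dots,p_d\ge0$ sum to one. Tasks $f_1,f_2,\dots$ are drawn independently in two steps: (i) choose a *level* $k$ with probability $p_k$; (ii) choose a uniform element of $\mathcal F_k$. Given the first $n$ tasks, the learner solves
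$$\min_{\Phi:\mathcal X\to\mathcal Z,\ g\in\mathcal F^n}\ \frac1n\,\widehat{\deg}(g\circ\Phi)\qquad\text{s.t.}\qquad g_i\circ\Phi=f_i\circ\psi^{-1}\quad(1\le i\le n).\tag{1}$$
The *true solution*, $\Phi=\psi^{-1}$ with $g_i=f_i$, is feasible. Realization degrees are non-negative integers, so a minimizer exists.

**Theorem 4.1 (World model learning; ZCC, Theorem 4.8).** *Suppose $p_1>0$. Almost surely, for all sufficiently large $n$, every minimizer $(\Phi^*,g^*)$ of (1) has a representation $\Phi^*$ that learns the world model up to negations and permutations.*

The mechanism is a shortage of cheap heads. Only $|\mathcal F_j|$ heads have degree at most $j$, so no representation can solve more than $|\mathcal F_j|$ tasks with them. The true solution spends these heads on $\mathcal F_j$ itself, which is a most probable set of that size. It is therefore optimal at every threshold $j$ at once. At $j=1$, only a signed permutation can tie with it.

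Three remarks relate this to the original result.

- **Strength.** ZCC assume that every $p_k$ is positive and state their conclusion "as $n\to\infty$". Theorem 4.1 includes this case, with almost sure convergence and for all minimizers.
- **What is shared.** Both proofs rest on counting, and both get strictness from degree-1 tasks.
- **What is removed.** ZCC use the equality $|\mathcal F_k\circ T|=|\mathcal F_k|$, which requires $T$ to be invertible. They also need $\mathcal F$ to be closed under such maps (their Lemma E.7) before splitting a sum of degrees into cases (Lemma E.10). We use only an upper bound on the size of an image, which holds for all $T$ and all $\mathcal F$. We also compare solutions directly at finite $n$. This avoids their degree-reduction Lemmas E.1 and E.2 and the exchange of a limit with a minimum.

### 4.2 Impact of the Task Distribution

One may also read "uniform" as a continuous distribution on real-valued tasks. Counting dimensions in place of heads proves the theorem under this reading, with an explicit number of tasks. Let $\mathcal P_k$ be the vector space of all real functions on $\mathcal Z$ of degree at most $k$.

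**Theorem 4.2 (Real-valued tasks).** *Allow arbitrary real heads in (1), and draw each level-$k$ task from a distribution with a density on $\mathcal P_k$, such as the uniform distribution on a ball. Almost surely, whenever more than $\deg(\psi^{-1})$ of the $n$ tasks have level $1$, every minimizer learns the world model up to negations and permutations.*

Thus $dm+1$ level-1 tasks suffice. If $p_1>0$, they arrive after an expected $(dm+1)/p_1$ draws.

We now return to finite precision. ZCC conjectured that the assumption $p_1>0$ can often be dropped (their Remark E.11). They also showed that for $d=3$ and $p_1=0$, a wrong representation can tie with the true one in expected head degree.

**Theorem 4.3 (Consecutive levels).** *Suppose that $\mathcal F$ contains all parity functions. Then Theorem 4.1 remains true if "$p_1>0$" is replaced by "$p_rp_{r+1}>0$ for some $1\le r\le d-2$". In particular, recovery holds when $d\ge4$, $p_1=0$ and $p_2,\dots,p_d>0$.*

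## 5. Limitations and Future Work

Our results keep the idealizations of ZCC. (i) They describe exact global minimizers and do not show that gradient descent finds them. (ii) The representation has exactly $d$ bits, and wider representations would require a different notion of recovery. (iii) Under finite precision we give no bound on the number of tasks. A quantitative analogue of Theorem 4.2 for natural classes $\mathcal F$ would be useful.

## Impact Statement

This work simplifies the proof of an existing theoretical result, and we foresee no direct societal impact.

## A. Related Work

**World models.** The closest work is ZCC. The framework, Theorem 4.1, and the strategy of comparing expected head degrees with strictness at level 1 are theirs. Our contribution is the shorter route to that comparison, together with Theorems 4.2 and 4.3.

**Latent variable recovery.** Lachapelle et al. (2023) identify latents from sparse linear heads, and Park et al. (2026) treat nonlinear heads that depend on few coordinates. Both penalize the number of coordinates a head uses, whereas (1) penalizes its degree. Gutheil et al. (2026) show that a one-hot code with the same block structure as the latents, from which the latents are linearly decodable, is a structured permutation of them. This is a categorical counterpart of Lemma B.1.

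**Lossless compression.** Our count is borrowed from source coding without prefix constraints. There, assigning the shortest strings to the most probable outcomes is optimal at every length threshold (see Kontoyiannis & Verdú, 2012). In our setting, heads play the role of strings, degree that of length, and $g\mapsto g\circ T$ that of the decoder.

**Boolean functions and codes.** Lemma B.1 rests on the standard fact that a non-constant $\pm1$-valued affine function on the cube is a signed coordinate (O'Donnell, 2014, Chapter 1). The proof of Theorem 4.3 recognizes affine functions as those that multiply $\mathcal P_r$ into $\mathcal P_{r+1}$. This adapts the *conductor* technique from the study of products of codes (see Couvreur et al., 2017).

## B. Proofs

- Section B.1 proves the one lemma we need.
- Section B.2 proves Theorem 4.1.
- Sections B.3 and B.4 prove Theorems 4.2 and 4.3.

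**Notation and conventions.** For a set $\mathcal G$ of functions, $\mathcal G\circ T=\{g\circ T:g\in\mathcal G\}$. The $i$-th output of $T$ is $T_i$, and $z_i$ also denotes the $i$-th coordinate function.

### B.1 Technical Lemma

**Lemma B.1.** *Let $T:\mathcal Z\to\mathcal Z$ be any map. If there are $a_1,\dots,a_d\in\mathcal P_1$ with $a_i\circ T=z_i$ for all $i$, then $T$ is a signed permutation.*

*Proof.* The map $a=(a_1,\dots,a_d)$ is a left inverse of $T$. Since $\mathcal Z$ is finite, $T$ is a bijection and $a=T^{-1}$. Hence each $a_i(y)=b_0+\sum_{j=1}^d b_jy_j$ is non-constant and $\pm1$-valued.

Pick $j\ge1$ with $b_j\ne0$. Flipping $y_j$ changes $a_i$ by $2|b_j|$, so $|b_j|=1$. Since $|b_0|+\dots+|b_d|=\max_y|a_i(y)|=1$, it follows that $a_i(y)=\pm y_j$. As $a$ is injective, every $j$ occurs for some $i$. So $a$ is a signed permutation, and so is $T$. ∎

### B.2 Proof of Theorem 4.1

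*Proof.* Fix a map $T:\mathcal Z\to\mathcal Z$ that is not a signed permutation. Let $c(f)$ be the least degree of a head $g\in\mathcal F$ with $g\circ T=f$, and set $c(f)=d+1$ if there is no such head.

Each head solves one task, so at most $|\mathcal F_j|$ tasks have $c(f)\le j$. Since the sets $\mathcal F_j$ are nested, a uniform $f\in\mathcal F_k$ satisfies
$$\Pr[c(f)\le j]\ \le\ \min\left\{1,\frac{|\mathcal F_j|}{|\mathcal F_k|}\right\}\ =\ \Pr[\deg(f)\le j]\qquad(0\le j\le d).\tag{2}$$
The inequality is strict for $j=k=1$, because by Lemma B.1 some coordinate function has $c(z_i)>1$.

Sum (2) over $j$ and average over $k$ with weights $p_k$. Any random $Y\in\{0,\dots,d+1\}$ satisfies $\sum_{j=0}^d\Pr[Y\le j]=d+1-\mathbb E\,Y$. As $p_1>0$, we get $\mathbb E\,c(f_1)>\mathbb E\deg(f_1)$. By the strong law of large numbers, almost surely, for all large $n$,
$$\sum_{i=1}^n c(f_i)\ >\ \deg(\psi^{-1})+\sum_{i=1}^n\deg(f_i).\tag{3}$$

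The left side is at most the realization degree of any feasible solution inducing $T$. The right side is the realization degree of the true solution. So for large $n$, no minimizer induces $T$. There are finitely many maps $T$, and the theorem follows. ∎

*Remark B.2 (Other conventions).* (i) It suffices that the coordinate functions lie in the span of $\mathcal F_1\cup\{1\}$, as happens for the class of $\{0,1\}$-valued functions. Indeed, if $c\le1$ on all of $\mathcal F_1$, linear combinations supply the $a_i$ in Lemma B.1.

(ii) If $\mathcal F$ is closed under bijections of $\mathcal Z$, as in ZCC, then heads outside $\mathcal F$ may also be allowed. Almost surely every coordinate function is eventually drawn. From then on, a feasible $T$ is a bijection, and each head $f_i\circ T^{-1}$ lies in $\mathcal F$.

### B.3 Proof of Theorem 4.2

*Proof.* A proper subspace of $\mathcal P_k$ has probability zero. Hence, almost surely, every level-$k$ task avoids each of the finitely many subspaces $\mathcal P_j\circ T$ that does not contain $\mathcal P_k$.

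This applies whenever $j<k$, because $\dim(\mathcal P_j\circ T)\le\dim\mathcal P_j<\dim\mathcal P_k$. So every head solving a sampled level-$k$ task $f$ has degree at least $k\ge\deg(f)$.

If $T$ is not a signed permutation, Lemma B.1 shows that it also applies to $j=k=1$. Every head solving a sampled level-1 task $f$ then has degree at least $2\ge\deg(f)+1$.

With $n_1$ tasks of level 1, a feasible solution inducing such a $T$ therefore has realization degree at least $n_1+\sum_i\deg(f_i)$. This exceeds that of the true solution once $n_1>\deg(\psi^{-1})$. ∎

### B.4 Proof of Theorem 4.3

*Proof.* Section B.2 uses $p_1>0$ only to give positive weight to one strict instance of (2). The instance $j=k$ is strict unless $\mathcal F_k\subseteq\mathcal F_k\circ T$. It thus suffices to show that if this inclusion holds for both $k=r$ and $k=r+1$, then $T$ is a signed permutation.

For these two values of $k$, taking spans gives $\mathcal P_k\subseteq\mathcal P_k\circ T$, and comparing dimensions gives equality. In particular, every coordinate function factors through $T$, so $T$ is a bijection.

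For any set $R$ with $|R|\le r$, write $\chi_R=u\circ T$ with $u\in\mathcal P_r$. Then
$$T_i\,\chi_R=(z_iu)\circ T\ \in\ \mathcal P_{r+1}\circ T=\mathcal P_{r+1}.\tag{4}$$
Suppose $\hat T_i(S)\ne0$ for some $|S|\ge2$. Choose $R$ disjoint from $S$ with $|R|=\min\{r,d-|S|\}$. The coefficient of $\chi_{S\cup R}$ in $T_i\chi_R$ is $\hat T_i(S)$, and $|S\cup R|=\min\{|S|+r,d\}\ge r+2$. This contradicts (4).

Hence every $T_i$ lies in $\mathcal P_1$. Since $T_i\circ T^{-1}=z_i$, Lemma B.1 shows that $T^{-1}$ is a signed permutation, and so is $T$. ∎
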